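\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\T}{\mathsf{T}}
\newcommand{\cU}{\mathcal{U}}
\DeclareMathOperator{\sech}{sech}

\title{An Elementary Proof of Asymptotic Normality for the\\ Instrumental Variable Estimator with Competing Risks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Zheng, Dai, Hari and Zhang proposed a two-stage instrumental variable estimator for an additive subdistribution hazard model. We give a short proof of its large-sample properties. The whole estimator, Kaplan--Meier weights included, is built from the empirical distribution by integration and smooth functions. Inserting the observations one at a time linearizes any such statistic. This gives almost sure convergence, asymptotic normality with an $O_p(1/n)$ remainder, and consistency of the variance estimator, without empirical process theory or continuous-time martingales. The original statement needs two corrections: the censoring weight must not be squared if the true effect is to be recovered, and the variance must be that of the full influence function. Explicit examples show that both are necessary.
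\end{abstract}

\section{Introduction}

When the treatment a patient takes depends on prognostic factors that were never recorded, regression on the recorded factors does not recover the treatment effect. An instrumental variable (IV), which moves the treatment but has no other route to the outcome, offers a remedy. For survival outcomes the additive hazard model of Lin and Ying \cite{LY} is convenient, because it keeps its form when an independent covariate is averaged out. Li \emph{et al.} \cite{LFB} and Tchetgen Tchetgen \emph{et al.} \cite{TT} developed two-stage estimators for this model. Zheng \emph{et al.} \cite{Z} carried the method over to competing risks with the censoring weights of Fine and Gray \cite{FG}. Their main result, Theorem 2, asserts asymptotic normality with a three-part influence function and a plug-in variance estimator.

The argument in \cite{Z} treats the outcome, the first stage and the censoring weights separately. It uses a martingale representation of the Kaplan--Meier estimator, uniform laws of large numbers and Lenglart's inequality, and it refers to \cite{LFB,FG} for two of its steps. Ying \emph{et al.} \cite{YXM} studied the related residual inclusion estimator in the same counting process framework. The other standard route, the functional delta method \cite[Chapter 20]{vdV}, calls for a functional limit theorem for the inputs and for Hadamard differentiability of each operation applied to them.

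In this paper the estimator is linearized in one step. We pass from the true distribution to the empirical one through $n$ moves of size $O(1/n)$ in total variation, and apply Taylor's formula to each move. This interpolation and the resulting martingale come from Jourdain and Tse \cite{JT}, who also give the differentiation rules we need; related expansions appear in Chassagneux \emph{et al.} \cite{CST}. What we add is the observation that the entire estimator belongs to a class of formulas closed under differentiation. A single bound, applied to a formula and then to its derivative, therefore controls every remainder. We prove this bound in full. The only probabilistic tools quoted for the main theorem are Azuma's inequality, the Borel--Cantelli lemma and the central limit theorem for bounded i.i.d.\ vectors.

The conclusions printed in \cite{Z} (we refer throughout to the arXiv version) are false in two respects. First, the displayed estimator squares the censoring weight, and it can then be inconsistent. We treat squared and unsquared weights together, prove asymptotic normality for both, and show that the unsquared version is centered at the true effect. Second, the closed form given for the variance omits terms of the variance of the influence function. We prove the theorem with those terms retained.

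Section 2 sets out the model and the estimator. Section 3 lists the assumptions and the theorems. Section 4 contains the two counterexamples, and Section 5 comments on the scope of the argument. Complete proofs are in the appendix.

\section{Model}

\subsection{Notation}

Let $T$, $\epsilon$ and $C$ be the failure time, its cause and the censoring time, and put $T^*=T\wedge C$ and $\delta=I(T\le C)$. The exposure is $X_e$, the instrument is $X_I$, and the observed and unobserved covariate vectors are $X_o$ and $X_u$. Write $X$ for all four and $Z=(1,X_I,X_o^\T)^\T$. The data are i.i.d.\ copies $O_1,\dots,O_n$ of $O=(T^*,\delta,\delta\epsilon,X_e,Z)$, with law $P$ and empirical distribution $P_n$. We write $\mu f=\int f\,d\mu$ and $v^{\otimes2}=vv^\T$, and $\Delta_o$ is the point mass at $o$. Time runs over a finite interval $[0,\tau]$.

Cause 1 is the cause of interest. Let
\[
N(t)=I(T\le t,\epsilon=1),\quad Y(t)=1-N(t-),\quad r(t)=I(C\ge T\wedge t),\quad G(t)=P(C\ge t).
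\]
Both $\delta N(t)$ and $r(t)Y(t)=I(T^*\ge t)+I(T^*<t,\delta\epsilon>1)$ are observed. For censoring, put $N^c(u)=I(T^*\le u,\delta=0)$ and $J(u)=I(T^*>u)+I(T^*=u,\delta=0)$. For any law $\mu$ of $O$, define
\[
d\Lambda_\mu(u)=\frac{\mu\{dN^c(u)\}}{\mu J(u)},\qquad
G_\mu(t)=\prod_{u<t}\{1-d\Lambda_\mu(u)\}.
\]
The product integral \cite{GJ} is the product over the jumps of $\Lambda_\mu$, multiplied by the exponential of minus its continuous part. Thus $G_{P_n}$ is the Kaplan--Meier estimator of $G$, with failures preceding censorings at ties.

\subsection{Structural Additive Model and Two-stage Estimator}

The model of \cite{Z} for $F_1(t|X)=P(T\le t,\epsilon=1|X)$ and for the exposure is
\begin{align}
1-F_1(t|X)&=\exp\{-H_0(t)-t(\beta_eX_e+\beta_o^\T X_o+\beta_u^\T X_u)\},\label{model}\\
X_e&=\gamma^\T Z+\eta,\qquad \eta=\gamma_u^\T X_u+e,\notag
\end{align}
where $H_0(t)=\int_0^th_0(s)\,ds$. The target is $\beta_0=(\beta_e,\beta_o^\T)^\T$. Put $V=(\gamma^\T Z,X_o^\T)^\T$. When $(X_u,e)$ is independent of $Z$, averaging \eqref{model} over $(X_u,e)$, as in \cite{TT}, gives
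\begin{equation}\label{reduced}
\begin{split}
1-F_1(t|Z)&=\exp\{-H_0^*(t)-t\beta_0^\T V\},\\
H_0^*(t)&=H_0(t)-\log E\exp\{-t(\beta_e\eta+\beta_u^\T X_u)\}.
\end{split}
\end{equation}
The subdistribution hazard given $Z$ is therefore exactly $\lambda(t|Z)=h_0^*(t)+\beta_0^\T V$, where $h_0^*$ is the derivative of $H_0^*$.

We write the estimator as a function of a law $\mu$. Let $w(t)=w(t,Z)$ be a known weight and let $\kappa\in\{1,2\}$. The first stage is
\[
Q_\mu=\mu(ZZ^\T),\qquad \gamma_\mu=Q_\mu^{-1}\mu(ZX_e),\qquad V_\mu=(\gamma_\mu^\T Z,X_o^\T)^\T.
\]
The weighted risk indicator and the centered regressor are
\[
W_\mu(t)=w(t)r(t)Y(t)\left\{\frac{G_\mu(t)}{G_\mu(T^*\wedge t)}\right\}^{\kappa},\quad
\bar V_\mu(t)=\frac{\mu\{W_\mu(t)V_\mu\}}{\mu W_\mu(t)},\quad D_\mu(t)=V_\mu-\bar V_\mu(t).
\]
The second stage is
\begin{gather*}
\Omega_\mu=\mu\int_0^\tau D_\mu^{\otimes2}W_\mu\,dt,\qquad
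\beta_\mu=\Omega_\mu^{-1}\,\mu\int_0^\tau D_\mu w\delta\,dN,\\
H_\mu(t)=\mu\int_0^t\frac{w(s)\delta\,dN(s)}{\mu W_\mu(s)}-\beta_\mu^\T\int_0^t\bar V_\mu(s)\,ds.
\end{gather*}
A hat means $\mu=P_n$, with the value zero if a formula is undefined. We write $Q,W,\bar V,D,\Omega,\Lambda$ for the values at $\mu=P$.

For $\kappa=2$, $\hat\beta$ and $\hat H$ are the estimators displayed in \cite{Z}: in the notation used there, $w_i\hat Y_i^2=\hat W_i$ and $\hat Y_i\,d\hat N_i=\delta_i\,dN_i$. The choice $\kappa=1$ is the weighting of \cite{FG,YXM}. The two coincide if no competing event, or no censoring, occurs before $\tau$.

\section{Theoretical Results}

The following conditions are used, together with model \eqref{model}.
\begin{description}
\item[Assumption 1:] $(X_u,e)$ has mean zero and is independent of $Z$.
\item[Assumption 2:] $C$ is independent of $(T,\epsilon,Z)$.
\item[Assumption 3:] $X$ is bounded, and $w$ is measurable and lies between two positive constants.
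\item[Assumption 4:] $P(T^*\ge\tau)>0$.
\item[Assumption 5:] $Q$ and $\Omega$ are nonsingular.
\end{description}

Call the assumptions of \cite{Z} Z1--Z12. Assumption 1 follows from Z1 and Z3--Z5. Assumption 2 is Z6 together with the random censoring that \cite{Z} adopts for Kaplan--Meier weights. Assumptions 3--5 are Z7--Z9 with three tacit requirements written out: bounds on $w$, which \cite{Z} leaves unspecified; invertibility in the first stage; and $P(T\ge\tau)>0$, which that proof uses when it divides by the limiting proportion at risk. Nonsingularity of $\Omega$ does not depend on $\kappa$, since the two versions of $W$ differ by a factor in $[G(\tau),1]$.

We do not need Z10--Z12, and we avoid two degenerate readings. Literally, Z3 makes $T$ and $\epsilon$ independent of $X_I$ given $X_o$, which forces $\beta_e=0$ for a relevant instrument; we keep only the part about $X_u$. Also, Z11 cannot hold as printed. Its expression is bounded by a constant times the average first-stage leverage, which is $O(1/n)$, so its limit is not positive definite.

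\begin{theorem}\label{t1}
Under Assumptions 1--5, $\hat\beta\to\beta_P$ almost surely for $\kappa=1,2$. For $\kappa=1$, $\beta_P=\beta_0$ and $H_P=H_0^*$.
\end{theorem}

\noindent\textbf{Outline of proof:} Formula \eqref{km} writes the Kaplan--Meier weights in terms of ordinary integrals. After that, $\beta_\mu$ involves only integrals and smooth functions, and Lemma \ref{sample} applies. The limit is identified from \eqref{reduced}. The same lemma yields the main theorem, which we state next.

\medskip
Define the influence function, scaled by $\Omega_\mu$, as
\[
\Phi_\mu(o)=\Omega_\mu\frac{d}{d\alpha}\beta_{(1-\alpha)\mu+\alpha\Delta_o}\Big|_{\alpha=0+},\qquad \Phi=\Phi_P,\qquad \hat\Phi=\Phi_{P_n}.
\]
For its explicit form, put $\pi(u)=P(T^*>u)$ and
\[
dM=w\delta\,dN-W(dH_0^*+\beta_0^\T V\,dt),\qquad dM^c=dN^c-J\,d\Lambda.
\]
For bounded measurable $a=a(t,Z)$, let $L(a)=L_1(a)+L_2(a)+L_3(a)$, where
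\begin{align*}
L_1(a)&=\int_0^\tau a\,dM,\\
L_2(a)&=-\beta_e\,E\left(\int_0^\tau aWZ^\T dt\right)Q^{-1}Z(X_e-\gamma^\T Z),\\
L_3(a)&=\int_{[0,\tau)}\frac{q_a(u)}{\pi(u)}\,dM^c(u),\qquad
q_a(u)=-E\left\{I(T^*\le u)\int_{(u,\tau]}a\,dM\right\}.
\end{align*}
These are the contributions of the outcome, the first stage and the censoring weights. For $a=D$ they correspond to the three terms in \cite{Z}.

\begin{theorem}\label{t2}
Under Assumptions 1--5, for $\kappa=1,2$, the function $\Phi$ is bounded with mean zero, and
\[
\hat\beta-\beta_P=\Omega^{-1}\frac1n\sum_{i=1}^n\Phi(O_i)+O_p(n^{-1}),\qquad
\sqrt n(\hat\beta-\beta_P)\to_d N\bigl(0,\Omega^{-1}E\Phi^{\otimes2}\,\Omega^{-1}\bigr).
\]
The matrix $\hat\Omega^{-1}(P_n\hat\Phi^{\otimes2})\hat\Omega^{-1}$ converges almost surely to this covariance.

For $\kappa=1$, the center is $\beta_0$ and $\Phi=L_1(D)+L_2(D)+L_3(D)$. In the variance estimator, $\hat\Phi$ may then be replaced by the plug-in version of this sum.
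\end{theorem}

In particular, the estimator displayed in \cite{Z} is asymptotically normal about $\beta_0$ whenever it is consistent.

For a fixed vector $x$, let $F(t|x)=1-\exp\{-H_0^*(t)-t\beta_0^\T x\}$, and define $\hat F$ from $\hat H$ and $\hat\beta$ in the same way. This is the curve estimated in \cite{Z}. By \eqref{reduced}, it is the cumulative incidence given $V=x$.

\begin{theorem}\label{t3}
Under Assumptions 1--5 with $\kappa=1$, $\sup_{t\le\tau}|\hat F(t|x)-F(t|x)|\to_p0$. The process $\sqrt n\{\hat F(\cdot|x)-F(\cdot|x)\}$ converges weakly in $\ell^\infty[0,\tau]$ to a centered Gaussian process with covariance $\{1-F(s|x)\}\{1-F(t|x)\}E(\phi_s\phi_t)$, where
\[
\phi_t=L(b_t)+\left[\int_0^t\{x-\bar V(s)\}\,ds\right]^\T\Omega^{-1}\Phi,\qquad b_t(s)=\frac{I(s\le t)}{EW(s)}.
\]
\end{theorem}

\section{Two examples}

Both examples satisfy Assumptions 1--5, with $w=1$ and $X_u=0$. They justify the corrections and are not used in the proofs. A \emph{sign} is a variable uniform on $\{-1,1\}$.

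\paragraph{Squared weights can be inconsistent.}
Let $X_I,X_o,e$ be independent signs, $X_e=2X_I+e$ and $\tau=3$. Let $\epsilon$ be uniform on $\{1,2\}$ and independent of $X$. Given $(X,\epsilon)$, let $T$ be uniform on $(2,4)$ if $\epsilon=1$, on $(0,1)$ if $\epsilon=2$ and $X_o=1$, and on $(4,5)$ otherwise. Let $C$ be independent of everything else and uniform on $(1,2)\cup(3,4)$. Then Z1--Z10 hold literally. On $[0,3]$ we have $F_1(t|X)=F_1(t)=(t-2)_+/4$, so $\beta_0=0$.

Take $\kappa=2$. For $2<t<3$ we have $G(t)=1/2$ and
\[
E\{W(t)|X_o=-1\}=\tfrac12\{1-F_1(t)\},\qquad
E\{W(t)|X_o=1\}=\tfrac12\{\tfrac12-F_1(t)\}+\tfrac18.
\]
The second coordinate of $\bar V(t)$ is thus $-1/\{7-8F_1(t)\}$, and that of $E\int_0^\tau D\delta\,dN$ is
\[
\frac12\int_2^3\frac{dF_1(t)}{7-8F_1(t)}=\frac1{16}\log\frac75>0.
\]
Since $X_I$ is independent of $(X_o,T,\epsilon,C)$, the matrix $\Omega$ is diagonal with positive diagonal entries. By Theorem \ref{t1}, $\hat\beta_o$ has a positive limit although $\beta_o=0$. If the sign of $X_e$ replaces $X_o$ in the law of $T$, the same calculation shows that $\hat\beta_e$ is inconsistent.

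\paragraph{The two stages can be correlated.}
The closed form in \cite{Z} is $\Omega^{-1}(\Psi+\Sigma)\Omega^{-1}$, where $\Psi=E\int_0^\tau D^{\otimes2}\delta\,dN$ and $\Sigma$ is meant to be the variance of the first-stage term. We show that no $\Sigma\ge0$ makes it correct in general.

Let $X_I,e$ be independent signs, $X_e=X_I+e$ and $\tau=1/2$, with no $X_o$. Let cause 1 have hazard $3+X_e$, with no censoring or competing event in $[0,\tau]$. Then $\kappa$ is irrelevant and $L_3=0$. We have $S(t)=P(T\ge t)=\exp(-3t)\cosh^2t$. Given $T\ge t$, the variables $X_I$ and $e$ are independent, each with mean $-\tanh t$ and variance $\sech^2t$. Hence
\[
D=X_I+\tanh t,\qquad \Omega=\int_0^\tau S(t)\sech^2t\,dt,\qquad L_2(D)=-\Omega X_Ie.
\]
Here $M$ is the counting process martingale for the filtration generated by $X_I$ and $N$, so $EL_1(D)^2=\Psi$. Also $E\{dM(t)|X_I,e\}=P(T\ge t|X_I,e)(e+\tanh t)\,dt$, which gives
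\[
E\{L_1(D)X_Ie\}=\int_0^\tau S(t)\sech^4t\,dt\ge\Omega\sech^2(1/2)>\tfrac34\Omega.
\]
Therefore $E\Phi^2<\Psi+\Omega^2-\frac32\Omega^2<\Psi$. The omitted term is the covariance between stages, familiar from two-step estimation \cite{MT}.

\section{Discussion}

The linearization uses only the form of the estimator and bounds on its ingredients. The model enters afterwards, through the single moment identity \eqref{orth}, to identify the limit and simplify the derivative. For this reason, atoms in the censoring distribution and weights that are merely measurable in time need no separate treatment. Empirical process theory appears only in the tightness step of Theorem \ref{t3}.

Like \cite{Z}, we rely on bounded covariates and on censoring that does not depend on $Z$. Regression models for censoring are not covered. The counterexamples concern the displayed formulas of \cite{Z}. We have not determined which weights and variance were used in its simulations and transplant analysis, and we draw no conclusion about those results.

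\appendix
\section*{Appendix}

Throughout, $\mu$ and $\nu$ are laws of $O$ under which the covariates obey the bounds of Assumption 3. The norm $\|\nu-\mu\|\le2$ is the total mass of $|\nu-\mu|$, and $K$ is a finite constant that may change from line to line.

\subsection*{Proof of Theorem 1:}

Consider functions $f_\mu(y)$, where $y$ is a finite list of auxiliary variables such as times and observations. Call $f$ \emph{elementary} if it is obtained from bounded measurable functions of $y$ alone by finitely many of the following operations:
\begin{enumerate}
\item[(i)] forming $g(f_1,\dots,f_k)$ with $g\in C^\infty(\mathbb R^k)$;
\item[(ii)] integrating a real variable over a bounded interval;
\item[(iii)] integrating an observation variable against $\mu$.
\end{enumerate}
Vectors and matrices are treated entrywise. Elementary functions are bounded uniformly in $(\mu,y)$ and are jointly measurable, since each operation preserves these properties. A measurable substitution for a variable, such as $t=T^*\wedge\tau$, preserves the class, because it can be made in the starting functions. We often suppress $y$.

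\begin{lemma}\label{taylor}
For each elementary $f$ there are an elementary $f'_\mu(y,o)$ and a constant $K$ such that
\begin{equation}\label{tay}
|f_\nu(y)-f_\mu(y)-(\nu-\mu)f'_\mu(y,\cdot)|\le K\|\nu-\mu\|^2\qquad\text{for all }\mu,\nu,y.
\end{equation}
\end{lemma}

\begin{proof}
We use induction on the construction, noting that \eqref{tay} implies $|f_\nu-f_\mu|\le K\|\nu-\mu\|$. For a starting function take $f'=0$. For (i), take $f'=\sum_j\partial_jg(f_1,\dots,f_k)f_j'$ and apply Taylor's formula on a cube containing the range of $(f_1,\dots,f_k)$. For (ii), integrate \eqref{tay}. For (iii), write
\[
\nu f_\nu-\mu f_\mu=(\nu-\mu)f_\mu+\mu(f_\nu-f_\mu)+(\nu-\mu)(f_\nu-f_\mu).
\]
The last term is $O(\|\nu-\mu\|^2)$. Applying \eqref{tay} to the middle term shows that $\mu f_\mu$ has the elementary derivative $f_\mu(o)+\int f'_\mu(\tilde o,o)\,\mu(d\tilde o)$.
\end{proof}

\begin{lemma}\label{sample}
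If $f$ is elementary, then $f_{P_n}(y)\to f_P(y)$ almost surely for each $y$, and
\[
\sup_yE\{f_{P_n}(y)-f_P(y)-(P_n-P)f'_P(y,\cdot)\}^2\le Kn^{-2}.
\]
\end{lemma}

\begin{proof}
Following \cite{JT}, put $\mu_k=(1-k/n)P+n^{-1}\sum_{i\le k}\Delta_{O_i}$. Then $\mu_0=P$, $\mu_n=P_n$ and $\mu_i-\mu_{i-1}=(\Delta_{O_i}-P)/n$. Summing \eqref{tay} gives
\begin{equation}\label{tele}
\Bigl|f_{\mu_k}-f_P-\frac1n\sum_{i\le k}d_i\Bigr|\le\frac Kn,\qquad d_i=(\Delta_{O_i}-P)f'_{\mu_{i-1}}.
\end{equation}
Since $O_i$ is independent of $O_1,\dots,O_{i-1}$, the $d_i$ are martingale differences, and they are bounded by a constant $B$. Azuma's inequality \cite{Az} states that for such differences $P(|\sum_{i\le n}d_i|\ge nz)\le2\exp\{-nz^2/(2B^2)\}$ for all $z>0$. The first claim follows by Borel--Cantelli.

Orthogonality of the $d_i$ and \eqref{tele} give $E(f_{\mu_k}-f_P)^2\le K/n$, uniformly in $k\le n$ and $y$. This holds for every elementary function, and so it holds for $f'$. Hence the martingale differences $\tilde d_i=(\Delta_{O_i}-P)(f'_{\mu_{i-1}}-f'_P)$ satisfy
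\[
E\tilde d_i^{\,2}\le\int E\{f'_{\mu_{i-1}}(o)-f'_P(o)\}^2P(do)\le K/n.
\]
By orthogonality again, $n^{-1}\sum_{i\le n}\tilde d_i=n^{-1}\sum_{i\le n}d_i-(P_n-P)f'_P$ has second moment at most $K/n^2$. Now use \eqref{tele} with $k=n$.
\end{proof}

\paragraph{The estimator is elementary near $P$.}
If $\mu(T^*\ge\tau)>0$, then for $s\le t\le\tau$,
\begin{equation}\label{km}
\frac{G_\mu(t)}{G_\mu(s)}=\exp\left[-\int_0^1\!\int_{[s,t)}\frac{\mu\{dN^c(u)\}}{\mu(T^*>u)+\theta\,\mu(T^*=u,\delta=0)}\,d\theta\right].
\end{equation}
Indeed, away from the atoms the inner integrand is $d\Lambda_\mu$. At an atom $u$, put $v=\mu(T^*>u)$ and $z=\mu(T^*=u,\delta=0)$. The atom contributes the factor
\[
\exp\Bigl\{-\int_0^1\frac{z\,d\theta}{v+\theta z}\Bigr\}=\frac v{v+z}=1-\Lambda_\mu\{u\},
\]
as required. (Spreading an atom by a uniform $\theta$ is the device of the distributional transform \cite{Ru}.)

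An integral against $dN^c$ or $\delta\,dN$ is an evaluation at $T^*$ multiplied by an indicator. By \eqref{km}, the formulas defining the estimator therefore use only (i)--(iii), scalar reciprocals, and the inverses of $Q_\mu$ and $\Omega_\mu$. Choose $w_0\in(0,1]$ with $w\ge w_0$. Every scalar denominator is at least $w_0\mu(T^*\ge\tau)$, because $u<\tau$ in \eqref{km} and $W_\mu(t)=w(t)$ on $\{T^*\ge\tau\}$.

Put $c=P(T^*\ge\tau)/2$. Replace the reciprocal by a smooth function on $\mathbb R$ that agrees with it on $[w_0c,\infty)$. Replace the two matrix inverses by globally smooth maps that agree with inversion on open balls $\mathcal B_1$ and $\mathcal B_2$ centered at $Q$ and $\Omega$. All the modified quantities are elementary. They equal the original ones on
\[
\cU=\{\mu:\ \mu(T^*\ge\tau)>c,\ Q_\mu\in\mathcal B_1,\ \Omega_\mu\in\mathcal B_2\},
\]
where $\Omega_\mu$ may be read as the modified version. The set $\cU$ contains $P$ and is open in total variation by Lemma \ref{taylor}. By Lemma \ref{sample}, almost surely it contains $P_n$ for all large $n$. We may thus use the modified quantities from now on, and Lemma \ref{sample} gives $\hat\beta\to\beta_P$ almost surely.

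\paragraph{The limit for $\kappa=1$.}
Assumption 1 gives $E(Z\eta)=0$, so $\gamma_P=\gamma$ and $V_P=V$. Assumption 2 gives $P\{dN^c(u)\}=P(T>u)P(C\in du)$ and $PJ(u)=P(T>u)G(u)$. Thus $\Lambda$ is the cumulative hazard of $C$ on $[0,\tau)$, and $G_P=G$. It follows that $E\{W(t)|T,\epsilon,Z\}=w(t)G(t)Y(t)$, while $E(\delta|T,\epsilon,Z)=G(T)$. By \eqref{reduced}, for every bounded measurable $a(t,Z)$,
\begin{equation}\label{orth}
E\int_0^\tau a\,dM=E\int_0^\tau awG\,\bigl[dF_1(t|Z)-\{1-F_1(t|Z)\}\lambda(t|Z)\,dt\bigr]=0.
\end{equation}
For an elementary $a_\mu(t,Z)$, put
\[
U_\mu(a_\mu)=\mu\int_0^\tau a_\mu\bigl\{w\delta\,dN-W_\mu(dH_0^*+\beta_0^\T V_\mu\,dt)\bigr\},
\]
and let $b_{t,\mu}(s)=I(s\le t)/\mu W_\mu(s)$. The definitions and the relation $\mu\{D_\mu(t)W_\mu(t)\}=0$ give, on $\cU$,
\begin{equation}\label{ident}
\Omega_\mu(\beta_\mu-\beta_0)=U_\mu(D_\mu),\qquad
H_\mu(t)-H_0^*(t)=U_\mu(b_{t,\mu})-(\beta_\mu-\beta_0)^\T\int_0^t\bar V_\mu\,ds.
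\end{equation}
At $\mu=P$ both $U$ terms vanish by \eqref{orth}. Hence $\beta_P=\beta_0$ and $H_P=H_0^*$. \qed

\subsection*{Proof of Theorem 2:}

By Lemma \ref{taylor}, $\Phi_\mu(o)=\Omega_\mu(\Delta_o-\mu)\beta'_\mu$ on $\cU$. This expression is elementary and has $\mu$-mean zero. Lemma \ref{sample}, applied to $\beta_\mu$, is then the stated expansion, and the i.i.d.\ central limit theorem gives normality. The same lemma, applied to $\Omega_\mu$ and $\mu\Phi_\mu^{\otimes2}$, gives almost sure convergence of the variance estimator.

It remains to compute $\Phi$ for $\kappa=1$. Fix $o$, and let a dot denote the derivative at $\alpha=0+$ along $(1-\alpha)P+\alpha\Delta_o$. The uniform bound \eqref{tay} allows differentiation under the integrals defining $U_\mu(a_\mu)$. With $a=a_P$, the product rule gives
\begin{equation}\label{dot}
\dot U=L_1(a)(o)+E\int_0^\tau(\dot a-a)\,dM-\beta_eE\Bigl(\int_0^\tau aWZ^\T dt\Bigr)\dot\gamma-E\int_0^\tau a\dot W\lambda\,dt.
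\end{equation}
The second term is zero by \eqref{orth}, since $\dot a-a$ is a bounded function of $(t,Z)$. Differentiating $\mu\{Z(X_e-Z^\T\gamma_\mu)\}=0$ gives $\dot\gamma=Q^{-1}\{Z(X_e-\gamma^\T Z)\}(o)$, so the third term is $L_2(a)(o)$.

For the fourth term, the quotient rule gives $d\dot\Lambda(u)=dM^c(u;o)/PJ(u)$. Also $(1-\Lambda\{u\})PJ(u)=\pi(u)\ge2c$ for $u<\tau$. We may therefore differentiate the logarithm of the product integral term by term, and obtain the usual Kaplan--Meier influence formula \cite{Re}:
\[
\dot W(t)=-W(t)\int\frac{I(T^*\le u<t)}{1-\Lambda\{u\}}\,d\dot\Lambda(u)
=-W(t)\int\frac{I(T^*\le u<t)}{\pi(u)}\,dM^c(u;o).
\]
For $t>T^*$ we have $W\lambda\,dt=-dM$. By Fubini's theorem, the fourth term of \eqref{dot} is $L_3(a)(o)$. Thus
\begin{equation}\label{UL}
\dot U=L(a)(o).
\end{equation}
Differentiating the first identity in \eqref{ident}, where $\beta_P=\beta_0$, yields $\Phi(o)=\Omega\dot\beta=L(D)(o)$.

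Finally, form the plug-in version of $L(D)$ by replacing $P$ with $\mu$ throughout, and $(\gamma,\beta_0,H_0^*)$ with $(\gamma_\mu,\beta_\mu,H_\mu)$. Integrals against $dH_\mu$ and $d\Lambda_\mu$ reduce to operations (ii) and (iii). The denominators $\mu J(u)$ and $\mu(T^*>u)$ exceed $c$ on $\cU$ for $u<\tau$. So this version also agrees on $\cU$ with an elementary function, and it equals $\Phi$ at $P$. Lemma \ref{sample} applies to its second moment under $\mu$ as before. \qed

\subsection*{Proof of Theorem 3:}

Let $A_\mu(t)=H_\mu(t)+t\beta_\mu^\T x$. By \eqref{ident} and \eqref{UL}, $\dot A(t)=\phi_t(o)$. Put
\[
B_n(t)=\sqrt n\{A_{P_n}(t)-A_P(t)\},\qquad \mathbb G_n(t)=\sqrt n(P_n-P)\phi_t,\qquad m(t)=t+\int_0^t|h_0^*(s)|\,ds.
\]

We first treat $\mathbb G_n$. The formulas for $L_1,L_2,L_3$ show that $\phi_t$ is the sum of the bounded nondecreasing process $\int_0^tw\delta\,dN/EW$ and a process whose increment over $(s,t]$ is at most $K\{m(t)-m(s)\}$ in absolute value. The first process jumps in $(s,t]$ with probability at most $K\{m(t)-m(s)\}$, by \eqref{reduced}. For a large constant $K_0$, therefore, $\psi_t=\phi_t+K_0m(t)$ is nondecreasing in $t$, and $E(\psi_t-\psi_s)^2\le K\{m(t)-m(s)\}$. The class $\{\psi_t\}$ is thus covered by $O(\rho^{-2})$ brackets $[\psi_s,\psi_t]$ of $L^2(P)$-size $\rho$.

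The bracketing theorem \cite[Theorem 19.5]{vdV} states that a class of measurable functions is $P$-Donsker if its $L^2(P)$ bracketing numbers satisfy $\int_0^1\{\log N_{[\,]}(\rho)\}^{1/2}d\rho<\infty$. Since $\mathbb G_n(t)=\sqrt n(P_n-P)\psi_t$, this process converges weakly to a centered Gaussian process with covariance $E(\phi_s\phi_t)$, and it is asymptotically equicontinuous in $t$.

Now take $k=\lceil n^{3/4}\rceil$ and points $0=t_0<\dots<t_k=\tau$ with equal increments of $m$. By Lemma \ref{sample},
\[
E\max_j|B_n(t_j)-\mathbb G_n(t_j)|^2\le K(k+1)/n\to0.
\]
When $P_n\in\cU$, the function $A_{P_n}$ is a nondecreasing function plus a $K$-Lipschitz one. Since $A_P(t)=H_0^*(t)+t\beta_0^\T x$, the function $B_n+K\sqrt n\,m$ is nondecreasing for a suitable $K$. For $t_j\le t\le t_{j+1}$ it follows that
\[
B_n(t_j)-Kn^{-1/4}\le B_n(t)\le B_n(t_{j+1})+Kn^{-1/4}.
\]
Together with the equicontinuity of $\mathbb G_n$, the last two displays give $\sup_t|B_n(t)-\mathbb G_n(t)|\to_p0$. Taylor's formula for the exponential now yields
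\[
\sqrt n\{\hat F(t|x)-F(t|x)\}=\{1-F(t|x)\}\mathbb G_n(t)+o_p(1)
\]
uniformly in $t$, which proves both assertions. \qed

\end{document}
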